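\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Identifiability of multivariate logistic mixtures from the geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameters of a mixture model can be recovered from data only if the mixture distribution determines them. We give a short real-variable proof that this holds for finite mixtures of multivariate logistic distributions, in every dimension and with arbitrary locations and scales. The proof expands each component in a geometric series and compares the coefficients whose indices are prime.
\end{abstract}

\section{Introduction}

A finite mixture describes a population made up of several groups, each with its own distribution. Logistic components are a natural choice when the groups have heavier tails than a normal law allows. For vector observations one can use the multivariate logistic distribution of Malik and Abraham~\cite{MA}.

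Fitting such a model presupposes identifiability: different mixing distributions must give different mixtures. The general theory goes back to Teicher~\cite{Te} and to Yakowitz and Spragins~\cite{YS}, who showed that the question is one of linear independence. Shi, Zheng and Han~\cite{SZH} gave identifiability theorems for univariate logistic mixtures and for multivariate ones with a common scale vector. They use repeated differentiation and a Vandermonde system, followed by an induction on the dimension.

The case of unrestricted scales, left open in~\cite{SZH}, was settled by Shi~\cite[Lemma~2.1 and Theorem~2.2]{Shi}. This is the closest earlier work. Shi freezes all variables but one and locates the complex zeros of the denominators. The real-analytic identity theorem provides frozen values for which some zero belongs to only one denominator, and a supposed linear relation is then continued analytically to that zero.

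In this paper we prove the unrestricted theorem without reducing it to one variable. There is then no slice to choose, no coincidence of zeros to exclude and nothing to continue into the complex plane. Nor does the univariate case need separate treatment. We use only the geometric series, the infinitude of the primes, and the fact that the leading term of an exponential sum cannot cancel.

The theorem is not new, and the tools have precedents. In dimension one, the independence statement follows from Sussmann's lemma on $\tanh$ networks~\cite{Su}, and expansion in exponentials is a known way to prove it; see also Xia and Xu~\cite[Lemma~6.1]{XX}. Shi applies a divisibility argument to the complex zeros in~\cite[Lemma~2.1]{Shi}, and uses Taylor coefficients at a single fixed scale in~\cite[Lemma~3.3]{Shi}. Our Lemma~\ref{lem:lead} is the classical uniqueness argument for Dirichlet series, and is close in spirit to Teicher's ordering of components. What we add is the observation that, in any dimension, the coefficients indexed by vectors of primes isolate a whole scale vector and still determine the locations attached to it.

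\section{Main results}

\subsection{Multivariate logistic mixture models}

Fix $p\ge1$ and let $\Theta=\mathbb R^p\times(0,\infty)^p$. The logistic distribution with location $\mu=(\mu^1,\dots,\mu^p)$ and scale $\Sigma=(\sigma^1,\dots,\sigma^p)$, where $(\mu,\Sigma)\in\Theta$, has distribution function
\begin{equation}
L(x;\mu,\Sigma)=\Bigl[1+\sum_{k=1}^p e^{-(x_k-\mu^k)/\sigma^k}\Bigr]^{-1},\qquad x\in\mathbb R^p .
\end{equation}
A mixing distribution $G$ with masses $\pi_1,\dots,\pi_s$ at finitely many distinct points $(\mu_i,\Sigma_i)\in\Theta$ gives the mixture
\begin{equation}
H(x,G)=\sum_{i=1}^s\pi_i\,L(x;\mu_i,\Sigma_i).
\end{equation}

We write $\mathbb N=\{0,1,2,\dots\}$ and $|n|=n_1+\dots+n_p$. Vectors are divided coordinatewise, so that $n/\Sigma=(n_1/\sigma^1,\dots,n_p/\sigma^p)$. They are ordered lexicographically, that is, by the first coordinate in which they differ.

\subsection{Identifiability}

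A class of finite mixtures is \emph{identifiable} if, within that class, $H(\cdot,G_1)=H(\cdot,G_2)$ implies $G_1=G_2$. The two mixtures may have different numbers of components.

\begin{thm}\label{thm:main}
For every $p\ge1$, the class of all finite mixtures of the distributions $L(\cdot\,;\mu,\Sigma)$, $(\mu,\Sigma)\in\Theta$, is identifiable.
\end{thm}

\begin{cor}[Theorems~1 and~2 of \cite{SZH}]\label{cor:main}
Finite mixtures of univariate logistic distributions are identifiable. For $p>1$, so are finite logistic mixtures with a fixed scale vector $\Sigma$.
\end{cor}

The proof consists of two lemmas. The first says that a leading exponential cannot cancel, and the second applies it twice.

\begin{lem}\label{lem:lead}
Let $T\subset\mathbb R$ be unbounded above, and let $\Lambda\subset\mathbb R^p$ be a finite or countable set with a least element $\lambda^*$. If $\sum_{\lambda\in\Lambda}b_\lambda e^{-\lambda\cdot x}$ converges absolutely to $0$ for every $x\in T^p$, then $b_{\lambda^*}=0$.
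\end{lem}

\begin{proof}
Multiplying by $e^{\lambda^*\cdot x}$, we may assume $\lambda^*=0$. Then every $\lambda\in\Lambda$ has $\lambda_1\ge0$. Let $x_1\to\infty$ in $T$. By dominated convergence, the terms with $\lambda_1=0$ alone sum to $0$ on $T^p$. These terms have $\lambda_2\ge0$, so we can repeat the step with $x_2$, and so on. After $p$ steps only $b_0$ is left.
\end{proof}

\begin{lem}\label{lem:indep}
If $(\mu_1,\Sigma_1),\dots,(\mu_s,\Sigma_s)\in\Theta$ are distinct, then the functions $L(\cdot\,;\mu_i,\Sigma_i)$ are linearly independent.
\end{lem}

\begin{proof}
Suppose that $\sum_i d_iL(\cdot\,;\mu_i,\Sigma_i)=0$ is a nontrivial relation. Discard the terms with $d_i=0$, and label the rest so that $\Sigma_1$ is the largest scale vector.

When all coordinates of $x$ are large, the geometric series and the multinomial theorem give the absolutely convergent expansions
\begin{equation}\label{eq:series}
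L(x;\mu_i,\Sigma_i)=\sum_{n\in\mathbb N^p}c_n\,e^{-(n/\Sigma_i)\cdot(x-\mu_i)},
\qquad c_n=\frac{(-1)^{|n|}\,|n|!}{n_1!\cdots n_p!}\ne0 .
\end{equation}
Collecting equal exponents turns the relation into $\sum_\lambda b_\lambda e^{-\lambda\cdot x}=0$. The coordinates of these exponents lie in the finitely many progressions $\mathbb N/\sigma_i^k$, so every nonempty set of exponents has a least element. By Lemma~\ref{lem:lead}, the set $\{\lambda:b_\lambda\neq0\}$ is therefore empty.

Let $T$ be the set of primes larger than the reduced denominators of all rational numbers among the ratios $\sigma_i^k/\sigma_1^k$, and let $n\in T^p$. The exponent $n/\Sigma_1$ occurs in no component with $\Sigma_i\ne\Sigma_1$. Indeed, such a component has $\sigma_i^k<\sigma_1^k$ for some $k$. If $m/\Sigma_i=n/\Sigma_1$ with $m\in\mathbb N^p$, then $\sigma_i^k/\sigma_1^k=m_k/n_k$ with $0<m_k<n_k$. This fraction is reduced because $n_k$ is prime, contrary to $n_k\in T$. Hence
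\begin{equation}\label{eq:prime}
0=\frac{b_{n/\Sigma_1}}{c_n}=\sum_{i:\,\Sigma_i=\Sigma_1}d_i\,e^{(\mu_i/\Sigma_1)\cdot n}
\qquad\text{for all } n\in T^p .
\end{equation}
The vectors $\mu_i/\Sigma_1$ in this finite sum are distinct. Lemma~\ref{lem:lead}, now in the variable $n$, shows that one of the $d_i$ is zero. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}]
Let $H(\cdot,G_1)=H(\cdot,G_2)$. List the union of the two supports as $(\mu_i,\Sigma_i)$, $i=1,\dots,s$, and let $d_i$ be the mass of $G_1-G_2$ at the $i$th point. Then $\sum_i d_iL(\cdot\,;\mu_i,\Sigma_i)=0$. By Lemma~\ref{lem:indep} every $d_i$ vanishes, so $G_1=G_2$. The corollary consists of the special cases $p=1$ and $\Sigma_1=\dots=\Sigma_s$.
\end{proof}

The following remarks are not needed for the theorem.

\begin{rem}\label{rem:general}
We used nothing about $L$ except that it has an expansion \eqref{eq:series} with nonzero coefficients. The proof therefore applies to the location--scale family of any distribution function which, for large $x$, is an absolutely convergent power series in $e^{-x_1},\dots,e^{-x_p}$ with all coefficients nonzero. One example is the product Gumbel law $\exp(-\sum_k e^{-x_k})$, which has no complex singularity to isolate.
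\end{rem}

\begin{rem}
Theorem~2.2 of~\cite{Shi} also allows a shape parameter $\alpha_i>0$: the functions $L(\cdot\,;\mu_i,\Sigma_i)^{\alpha_i}$ are linearly independent for distinct triples $(\mu_i,\Sigma_i,\alpha_i)$. Our proof gives this with one more limit. By the binomial series, $|n|!$ in \eqref{eq:series} becomes $(\alpha_i)_{|n|}$, where $(\alpha)_N=\alpha(\alpha+1)\cdots(\alpha+N-1)$. In place of \eqref{eq:prime} we obtain
\[
\sum_{i:\,\Sigma_i=\Sigma_1}d_i\,(\alpha_i)_{|n|}\,e^{(\mu_i/\Sigma_1)\cdot n}=0,\qquad n\in T^p .
\]
Label these terms so that the pair $(\mu_1^1,\alpha_1)$ is largest. Divide by $(\alpha_1)_{|n|}\,e^{n_1\mu_1^1/\sigma_1^1}$ and let $n_1\to\infty$ in $T$. Since $(\alpha)_N/(\beta)_N\sim N^{\alpha-\beta}\,\Gamma(\beta)/\Gamma(\alpha)$, only the terms with $(\mu_i^1,\alpha_i)=(\mu_1^1,\alpha_1)$ survive. They satisfy $\sum_i d_i\exp(\sum_{k\ge2}n_k\mu_i^k/\sigma_1^k)=0$ on $T^p$ and have distinct exponents, so Lemma~\ref{lem:lead} again gives a contradiction.
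\end{rem}

\section{Conclusions}

Identifiability of finite logistic mixtures can be read from the expansion of the distribution function at $+\infty$. Prime indices single out the largest scale vector, and the growth of the corresponding coefficients singles out a location. This one comparison of coefficients proves both theorems of~\cite{SZH}, together with the extension to unrestricted scales first obtained in~\cite{Shi}.

\end{document}
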